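# Twelve Parameters: A Sharp Dimension Threshold for the Optimality of Variance-Reduced Policy Gradient Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance-reduced policy gradient methods such as PAGE-PG reach an $\epsilon$-stationary policy with $\mathcal O(\epsilon^{-3})$ trajectories. This rate is commonly believed to be optimal, but the known lower bounds hide states and actions from the learner and let the number $d$ of parameters grow with $1/\epsilon$. We consider learners that observe full trajectories, know the policy class, and optimize over a closed convex parameter set. We prove that the exponent $3$ is optimal if and only if $d\ge12$. For $d\ge12$, the minimax sample complexity is $\Theta(\Lambda^{9/2}\epsilon^{-3})$, where $\Lambda$ is the effective horizon, and PAGE-PG with normalized steps attains it. For $d\le11$, a new multiscale method needs only $\mathcal O(\epsilon^{-3+\delta})$ trajectories, for an absolute constant $\delta>0$. Without constraints, the lower bound holds for all $d\ge23$. No bound on the variance of the importance weights is assumed.

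## 1. Introduction

Policy gradient methods are a standard way to train a parametrized controller, and their main cost is the number of trajectories they consume. REINFORCE (Williams, 1992) and GPOMDP (Baxter & Bartlett, 2001) find an $\epsilon$-stationary policy with $\mathcal O(\epsilon^{-4})$ trajectories. Variance reduction lowers this to $\mathcal O(\epsilon^{-3})$, a rate attained by the loopless method PAGE-PG of Gargiani et al. (2022). The first limitation those authors list is their reliance on a uniform bound on the variance of the importance weights.

Later work went in two directions. Paczolay et al. (2026) keep the rate $\epsilon^{-3}$ and drop the bound. Montenegro et al. (2026) keep the bound and reach $\tilde{\mathcal O}(\epsilon^{-2})$ in fixed dimension by reusing trajectories. This leaves a basic question. Without the bound, is $\epsilon^{-3}$ the true cost of policy optimization, or can a learner that makes full use of its data do better? We show that the answer depends on the number of parameters, and we determine where it changes.

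**Main contributions.**

- With twelve parameters, every learner needs $\Omega(\Lambda^{9/2}\epsilon^{-3})$ trajectories. The bound holds in the ordinary interaction protocol and covers actor-critic, off-policy and model-based methods. Normalized PAGE-PG matches it up to an absolute constant.
- With at most eleven parameters, a new method, ZOOM, beats $\epsilon^{-3}$ by a polynomial factor for every smooth policy class.

## 2. Problem Setting

**Markov Decision Process.** We consider episodic MDPs with general state and action spaces, horizon $H$, discount factor $\gamma\in(0,1]$ and rewards $|r(s,a)|\le R$. The effective horizon is $\Lambda=\sum_{h<H}\gamma^h$, and we assume $\Lambda\ge2$. It satisfies $\Lambda\le\min\{H,(1-\gamma)^{-1}\}\le2\Lambda$.

**Policy Gradient.** A policy class $\{\pi_\theta:\theta\in\mathbb R^d\}$ induces trajectory distributions $p(\cdot\mid\theta)$ and the objective $V(\theta)=\mathbb E\sum_{h<H}\gamma^hr(s_h,a_h)$. As in Xu et al. (2020) and Cesani et al. (2026), it is maximized over a nonempty closed convex set $\Theta$, which may be $\mathbb R^d$. For $\tau\sim p(\cdot\mid\theta)$, let

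$$\hat V_\tau(\theta')=\sum_{h<H}\gamma^h\omega_h(\theta')\,r(s_h,a_h),\qquad \omega_h(\theta')=\prod_{j\le h}\frac{\pi_{\theta'}(a_j\mid s_j)}{\pi_\theta(a_j\mid s_j)}.$$

Then $\nabla\hat V_\tau(\theta)$ is the GPOMDP estimator and $\nabla\hat V_\tau(\theta')$ is its off-policy version.

**Learners.** A learner knows $\Theta$, the policy class, $R$, $H$ and $\gamma$. It chooses actions by any randomized, history-dependent rule, observes all states and rewards, and finally outputs a point of $\Theta$.

**Notation.** $C$ denotes an absolute constant that may change between occurrences. $B(x,r)$ is a closed Euclidean ball, and $[a]_0^1=\min\{1,\max\{0,a\}\}$.

## 3. Related Work

In stochastic optimization, SPIDER (Fang et al., 2018) and PAGE (Li et al., 2021) attain the rate $\epsilon^{-3}$. Arjevani et al. (2023) prove it optimal for mean-square-smooth gradient oracles, on instances whose dimension grows polynomially with $1/\epsilon$.

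Fixed dimension has been studied for exact oracles by Vavasis (1993), Bubeck & Mikulincer (2020) and Hollender & Zampetakis (2023). Two recent preprints address the optimality of gradient descent in fixed dimension (arXiv:2612.39689, arXiv:2612.42959), the first proving it for $d\ge7$. These are the closest results in spirit. In our setting the answers are noisy, and a coarse evaluation costs far less than a precise one. Both of our bounds rest on this trade-off.

We borrow several classical ideas. Hiding a random ascending path goes back to Aldous (1983) and Aaronson (2006), and building a path into a sloped landscape to Vavasis (1993). Our algorithm uses Aldous's idea of sampling before climbing, successive elimination (Even-Dar et al., 2006), and a distance penalty as in Ekeland (1974).

### 3.1. Variance-Reduced REINFORCE-type Methods

**Upper bounds.** SVRPG (Papini et al., 2018) brought stochastic variance reduction to policy gradients. SRVRPG (Xu et al., 2020), STORM-PG (Yuan et al., 2020) and PAGE-PG reach $\mathcal O(\epsilon^{-3})$ when the importance weights have bounded variance. That assumption can be avoided through Hessian corrections (Shen et al., 2019), truncated or normalized steps (Zhang et al., 2021; Barakat et al., 2023), or defensive sampling (Paczolay et al., 2026). Our analysis of normalized PAGE-PG combines these known techniques with martingale estimates like those of Yuan et al. (2022). We include it to match the horizon dependence of the lower bound.

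**Lower bounds.** Paczolay et al. (2026) adapt the construction of Arjevani et al. to a black-box model that hides states and actions. They point out that the resulting $\Omega(\epsilon^{-3})$ bound does not apply directly to the ordinary MDP protocol. Cesani et al. (2026) work in that protocol and prove $\Omega(\epsilon^{-2})$ for a different goal, near-optimality under gradient domination.

## 4. Normalized PAGE-PG and ZOOM

Normalized PAGE-PG keeps the estimator $v_t$ of PAGE-PG and moves to a maximizer of $\langle v_t,\theta\rangle$ over the feasible points near $\theta_t$.

ZOOM starts from the fact that trajectories of one policy estimate $V$ on a whole ball around it. Policy optimization thus becomes local search on a net, where an evaluation with error $c$ costs in proportion to $c^{-2}$. ZOOM alternates precise local steps with long jumps. To find a jump, it samples a large cube, discards poor points using coarse evaluations, and searches smaller cubes around the survivors. Appendix A gives both methods in full.

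### 4.1. Theoretical Analysis

Technical lemmas are in Appendix B and the remaining proofs are in Appendix C.

**Definition 4.1 ($\epsilon$-stationary solution).** Let $\mathcal N_\Theta(\theta)$ be the normal cone of $\Theta$ at $\theta$. A point $\theta\in\Theta$ is $\epsilon$-stationary if
$$\operatorname{res}(\theta):=\operatorname{dist}(\nabla V(\theta),\mathcal N_\Theta(\theta))\le\epsilon.$$
For $\Theta=\mathbb R^d$ this means $\|\nabla V(\theta)\|\le\epsilon$.

**Assumption 4.2 (Smooth policy class).** The log-density is twice differentiable in $\theta$, with $\|\nabla\log\pi_\theta(a\mid s)\|\le G$ and $\|\nabla^2\log\pi_\theta(a\mid s)\|\le G^2$ for all $\theta,s,a$.

**Remark 4.3.** These are the first two assumptions of Gargiani et al. (2022). A separate Hessian bound $M$ is covered by replacing $G$ with $\max\{G,\sqrt M\}$.

All our bounds depend on the single quantity

$$K=RG\Lambda^{3/2}/\epsilon,$$

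which we assume exceeds a large absolute constant. In *normalized units*, parameters are measured in multiples of $(21G\sqrt\Lambda)^{-1}$ and returns in multiples of $R\Lambda$. Then $|V|\le1$, and the target residual is $1/(21K)$.

**Proposition 4.4.** *Use normalized units, let $\tau\sim p(\cdot\mid\theta)$ and let $\|\theta'-\theta\|\le3$. Under Assumption 4.2, for $j=0,1,2$,*
$$\mathbb E\,\nabla^j\hat V_\tau(\theta')=\nabla^jV(\theta'),\qquad \mathbb E\|\nabla^j\hat V_\tau(\theta')\|^{12}\le C.$$

We say that a learner *succeeds* on an MDP if its output is $\epsilon$-stationary with probability at least $2/3$.

**Theorem 4.5.** *Under Assumption 4.2, for every $d$ and $\Theta$, normalized PAGE-PG succeeds with at most $CK^3$ trajectories in expectation.*

**Theorem 4.6.** *For every $d\ge12$ there are a closed convex $\Theta\subseteq\mathbb R^d$, a policy class satisfying Assumption 4.2, and a family of MDPs with the given $R,H,\gamma$, with the following property. Any learner that succeeds on the whole family uses at least $K^3/C$ trajectories in expectation on some member. For $d\ge23$ one can take $\Theta=\mathbb R^d$.*

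The hard policy plays its parameter plus logistic noise. The same proof applies to a Gaussian policy with mean $\theta$ and standard deviation $5/G$.

**Theorem 4.7.** *There is an absolute constant $\delta>0$ such that, under Assumption 4.2, for every $d\le11$ and every $\Theta$, ZOOM succeeds with at most $CK^{3-\delta}$ trajectories.*

**Corollary 4.8.** *Fix $d$ and let $K\to\infty$. Over all closed convex parameter sets and all policy classes satisfying Assumption 4.2, the minimax sample complexity is $\Theta(R^3G^3\Lambda^{9/2}\epsilon^{-3})$ if and only if $d\ge12$.*

In particular, the assumption on importance weights cannot be removed from the $\tilde{\mathcal O}(\epsilon^{-2})$ guarantee of Montenegro et al. (2026), whatever dependence on $d$ is allowed.

*Table 1. Trajectories needed for an $\epsilon$-stationary solution.*

| Method | Sample complexity | Dimension | Assumes bounded weight variance |
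|---|---|---|---|
| REINFORCE, GPOMDP | $\mathcal O(\epsilon^{-4})$ | any | no |
| SRVRPG, STORM-PG, PAGE-PG | $\mathcal O(\epsilon^{-3})$ | any | yes |
| Paczolay et al. (2026) | $\mathcal O(\epsilon^{-3})$ | any | no |
| Montenegro et al. (2026) | $\tilde{\mathcal O}(\epsilon^{-2})$ | fixed | yes |
| Normalized PAGE-PG | $\mathcal O(K^3)$ | any | no |
| **ZOOM** | $\mathcal O(K^{3-\delta})$ | $d\le11$ | no |
| **Every learner** | $\Omega(K^3)$ | $d\ge12$ | no |

## 5. Hard Instances

The hard objective has a thin random ridge that rises along a coordinate $t$. A ridge standing high above its surroundings would be easy to follow despite the noise. We therefore surround it with nested terraces, so that at most times it is only slightly higher than its neighborhood. Each terrace periodically ends, and a new one opens at a hidden place.

The following heuristic explains the number twelve. Suppose a terrace of length $T$ has cross-section volume $T^\kappa$ and lies on a terrace of length $T^\lambda$. Hiding the next terrace requires $\kappa+2\lambda\le d-2$. Hiding all later ones requires $\kappa(\lambda-1)\ge3\lambda$. These conditions are compatible exactly when $d\ge7+2\sqrt6\approx11.9$. The same two inequalities appear in the proof of Theorem 4.7.

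### 5.1. The Landscape

**Scales.** Let $\lambda=2.05$ and let $A$ be a large absolute constant. For each level $n\ge0$, put $n'=\max\{n-3,0\}$ and

$$T_n=2^{\lceil A\lambda^n\rceil},\quad r_n=T_n^{0.535},\quad \Delta_n=2^{-n-6}T_n,\quad D_n=2^{-2n-20}T_n.$$

Since $1<0.535\lambda<1.1$, for large $A$ we have $r_0\ge100$ and, for all $n$,

$$r_{n+1}\ge100r_n,\quad \Delta_n\ge2^{12}r_n,\quad D_n\le r_{n+1},\quad \Delta_{n+1}\ge4T_n(r_{n+1}/D_n)^2.\tag{1}$$

The *events* of level $n$ are the times $h=\frac12\sum_{l<n}T_l+jT_n$ with $j\ge1$. Each event of level $n+1$ lies midway between two consecutive events of level $n$.

**Random walks.** For each event $h$ of level $n$, draw an independent step, uniform on $[-D_n,D_n]^{11}$. The level-$n$ walk starts at $0$, performs this step at constant speed during $[h+1,h+\Delta_n]$, and otherwise rests. Fold each of its coordinates into $[-r_{n+1}/100,r_{n+1}/100]$ by repeated reflection, and call the result $y_n(t)$. Set

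$$c_n(t)=\sum_{l\ge n}y_l(t),\qquad \varrho(t,x)=\|x-c_0(t)\|\quad(x\in\mathbb R^{11}).$$

The sum is finite for each $t$. The ridge is the graph of $c_0$.

**Terraces.** The *cap* with center $c$ and radius $r$ is the function $x\mapsto[2-\|x-c\|/r]_0^1$. Let $\varphi_n(t,\cdot)$ be the cap with center $c_n(t)$ and radius $r_n$. We set $\psi_n=\varphi_n$, except just after each event $h$ of level $n$:

- On $[h,h+1]$, $\psi_n=(1-u)\varphi_n+u\varphi_{n'}$ with $u=t-h$.
- On $[h+1,h+\Delta_n]$, $\psi_n=\varphi_{n'}$.
- On $[h+\Delta_n,h+2\Delta_n]$, $\psi_n$ is the cap with center $(1-u)c_{n'}+uc_n$ and radius $(1-u)r_{n'}+ur_n$, where $u$ rises linearly from $0$ to $1$.

**Heights.** Let $a^*=500r_0T_4$ and $S_0(t)=\max\{a^*+2t,0\}$. For $n\ge1$, the function $S_n$ starts at $0$, rises linearly by $2T_n$ during $[h+1,h+2]$ for each event $h$ of level $n$, and is otherwise constant. Put $a_n=S_n-S_{n+1}$.

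For $n\ge1$ and $t\ge0$ we have $2t-4T_n\le S_n\le2t$, and $S_n=2jT_{n+1}$ at the $j$-th event of level $n+1$. Hence $0\le a_n\le4T_{n+1}$ for $n\ge1$, and $a^*\le a_0\le a^*+4T_1$ for $t\ge0$.

For an integer $N\ge a^*$, define the ridge function and its *target* by

$$U(t,x)=[2-t/N]_0^1\sum_{n\ge0}a_n(t)\psi_n(t,x),\qquad Z=\{N-r_0\le t\le2N+r_0,\ \varrho\le1.5r_0\}.$$

**Background.** Let $P=10^4N$. Let $\beta$ be even and $2P$-periodic, with $\beta(0)=0$ and $\beta'(u)=\min\{u,1,P-u\}$ on $[0,P]$. For $d_0\in\{12,23\}$, put $F_0(z)=-\sum_{j\le d_0}\beta(z_j)$.

For $d_0=12$, set $F=F_0+U$ and $\mathcal D=[-P/2,P/2]^{12}$.

For $d_0=23$, set $\mathcal D=\mathbb R^{23}$ and split it into cubic cells of side $P$ centered at the points of $P\mathbb Z^{23}$. In coordinates centered in a cell, $F_0=\text{const}-\sum_j\varsigma_j\beta(z_j)$ with signs $\varsigma_j$. Choose twelve coordinates with a common sign $\varsigma$. Call them $(t,x)$, and call the others $\tilde x$. On this cell, set

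$$F=F_0+\varsigma\,[2-8\|\tilde x\|_\infty/P]_0^1\,U(t,x).$$

In both cases $|F|\le24P$. We call $z$ a *target point* if its coordinates $(t,x)$ lie in $Z$.

### 5.2. The MDP

Let $k=\lfloor\Lambda/2\rfloor$ and $g=G/5$, and let $\ell$ be a large absolute constant. In every state the policy plays $\theta+\xi/g\in\mathbb R^{d_0}$, where $\xi$ has independent standard logistic coordinates. Its score has norm at most $g\sqrt{d_0}\le G$, and the Hessian of its log-density has norm at most $g^2/2$.

During the first $k$ steps the reward is zero, and the state records the step number and the sum of the actions so far. Let $s$ be the sum of the first $k$ actions, and let $z=gs/(\ell\sqrt k)$. With probability

$$p_F(z)=\tfrac12+F(z)/(96P)\in[\tfrac14,\tfrac34],$$

the process then enters an absorbing state with reward $R$. Otherwise it enters an absorbing state with reward $-R$. Therefore

$$V(\theta)=\frac{R\,\Gamma}{48P}\,\bar F\Big(\frac{g\sqrt k}{\ell}\theta\Big),\qquad \bar F(z)=\mathbb E_\zeta F(z+\zeta/\ell).\tag{2}$$

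Here $\Gamma=\sum_{h=k}^{H-1}\gamma^h\ge\Lambda/2$ and $\zeta=k^{-1/2}\sum_{j\le k}\xi_j$. Every moment of $\zeta$ is bounded uniformly in $k$.

## 6. Conclusions, Limitations & Future Works

The rate of PAGE-PG is the minimax rate of policy optimization from twelve parameters on, and is not optimal below twelve. Three limitations remain.

**Size of the improvement.** The constant $\delta$ produced by our proof is tiny, and ZOOM is not a practical algorithm. We do not determine the optimal exponents for $d\le11$.

**Unconstrained parameters.** For $\Theta=\mathbb R^d$ alone, our results place the threshold between $12$ and $23$. The extra coordinates serve to hide the saddle points of the periodic background.

**Worst-case nature.** The hard MDP depends on $\epsilon$. For $d<23$, so does the side of the parameter cube. Faster rates for structured control problems are not excluded.

## A. Algorithmic Description

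Both methods are stated in normalized units. The symbols used for them are independent of those in Section 5.

**Algorithm 1: Normalized PAGE-PG.** The inputs are $\theta_0\in\Theta$ and an integer $k$.

1. Let $v_0$ be the average of $\nabla\hat V_\tau(\theta_0)$ over $k^2$ trajectories from $\theta_0$.
2. For $t=0,\dots,k^2-1$:
   - Choose $\theta_{t+1}$ maximizing $\langle v_t,\theta\rangle$ over $\Theta\cap B(\theta_t,1/k)$.
   - With probability $1/k$, let $v_{t+1}$ be the average of $\nabla\hat V_\tau(\theta_{t+1})$ over $k^2$ trajectories from $\theta_{t+1}$.
   - Otherwise, let $v_{t+1}$ be $v_t$ plus the average of $\nabla\hat V_\tau(\theta_{t+1})-\nabla\hat V_\tau(\theta_t)$ over $k$ such trajectories.
3. Output one of $\theta_1,\dots,\theta_{k^2}$ uniformly at random.

For ZOOM, let $N=\lceil500K\rceil$ and $J=200\cdot5^{25}$, and let $\delta'>0$ be a small absolute constant. Let $n$ be the least power of two with $n^{1+\delta'}\ge N$. Fix a maximal $1$-separated set $X\subseteq\Theta$, and define

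$$f(x)=N\max_{\Theta\cap B(x,1)}V\in[-N,N]\qquad(x\in X).$$

Below, $\hat V$ denotes an average of $\hat V_\tau$ over fresh trajectories from $x$.

**Subroutine Eval$(x,c)$,** for a precision $c\ge1$. If $c\ge N$, return $0$. Otherwise return the median of $\lceil C\log N\rceil$ independent values of $N\max_{\Theta\cap B(x,1)}\hat V$, each based on $\lceil CN^2/c^2\rceil$ trajectories. The *price* of the call is $c^{-2}$.

**Subroutine Local$(x)$.** Evaluate all points of $X\cap B(x,3)$ at precision $1$. If some estimate exceeds that of $x$ by at least $6$, return that point. Otherwise form $\hat V$ from $\lceil CN^2\rceil$ trajectories, and let $\theta^0$ maximize it over $\Theta\cap B(x,1)$. Then halt, and output a maximizer of $\hat V(\theta)-\frac{11}N\|\theta-\theta^0\|^2$ over $\Theta\cap B(\theta^0,1)$.

**Searches.** A search is a randomized procedure started from a point $y\in X$. A search of depth $0$ is a single call Eval$(y,c)$, and its budget is $c^{-2}$.

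A search of depth $j+1$ has a grid, a rate $q\le1$, a precision $c\ge1$, a budget $b$ and an inner search $\sigma$ of depth $j$. The grid is a partition into cubes of some side $a$, shifted by a vector in $\{0,a/2\}^d$. The search runs as follows, and stops if its total price is about to exceed $b$.

1. Select each point of $X$ in the cube containing $y$ independently with probability $q$.
2. Let $p$ halve from $\max\{c,2^{\lceil\log_2N\rceil}\}$ down to $c$. For each $p$, evaluate all remaining points at precision $p$, and discard those whose estimate is more than $4p$ below the highest one.
3. Run $\sigma$ three times from every remaining point.

The *value* of a run from $y$ is the maximum of

$$(\text{answer})-p-\|z-y\|$$

over all calls Eval$(z,p)$ made during the run, including those of inner searches. The maximum over no calls is $-\infty$.

A search is *admissible* if its depth is at most $J$ and all its sides, rates, precisions and budgets are powers of two in $[n^{-50},n^{50}]$. There are $(\log n)^{\mathcal O(1)}$ admissible searches.

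**Algorithm 2: ZOOM.** Start at any $x_0\in X$. For $i=0,\dots,n-1$:

1. Let $m(i)$ be the largest power of two dividing $i$, with $m(0)=n$. Run every admissible search of budget at most $m(i)$ from $x_i$, each $3\log_2n$ times. Let $Y_i$ be the best value, attained at a point $z$.
2. If $Y_i\ge\text{Eval}(x_i,1)+1$, set $x_i^+=z$. Otherwise set $x_i^+=x_i$.
3. Set $x_{i+1}=\text{Local}(x_i^+)$, unless that call halts.

If no call halts, output $x_n$.

## B. Technical Lemmas

### B.1. Lemmas for ZOOM

Throughout this subsection $d\le11$.

**Lemma B.1.** *If $\hat V$ averages $k$ trajectories from $x$, then*
$$\mathbb E\sup_{B(x,2)}\big(|\hat V-V|+\|\nabla\hat V-\nabla V\|\big)\le C/\sqrt k.$$

*Proof.* By Proposition 4.4 and the Marcinkiewicz–Zygmund inequality, every partial derivative of $\hat V-V$ of order at most two has twelfth moment at most $Ck^{-6}$ at each point of the ball. Since $12>d$, Morrey's inequality gives $\sup|\phi|\le C(\|\phi\|_{L^{12}}+\|\nabla\phi\|_{L^{12}})$ for Lipschitz functions $\phi$ on the ball. Apply it to $\hat V-V$ and its first partial derivatives, and take expectations. ∎

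Thus Eval$(x,c)$ errs by more than $c$ with probability at most $N^{-5}$. We analyze the *clipped* algorithm, in which each answer is projected onto $[f(x)-c,f(x)+c]$.

In the clipped algorithm,
$$f(x_i^+)-\|x_i^+-x_i\|\ge\max\{f(x_i),Y_i-2\}.$$
Also, a point returned by Local is at distance at most $3$ and raises $f$ by at least $4$. By the triangle inequality, for $i<j$,

$$f(x_j)-\|x_j-x_i\|\ge\max\{f(x_i),Y_i-2\}+(j-i).\tag{3}$$

Let $\Phi_\sigma(y)$ be the largest median of the value of the clipped search $\sigma$ started from $y$. This is a deterministic function of $y$. Call a run of ZOOM *typical* if $Y_i\ge\Phi_\sigma(x_i)$ whenever iteration $i$ runs $\sigma$. By a union bound, a run is typical with probability at least $1-1/n$.

We will show that every typical run halts in Local. Suppose instead that a typical run produces $x_0,\dots,x_n$, and fix this run. The idea is that if a search from an earlier iterate could not afford to reach a later one, then many nearby points have high values. These points in turn give a larger search something to aim at.

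Let $w=n^{\delta'}$, and let $L$ be the least power of two with $L\ge n^{1/J}$. Write $a\lesssim b$ if $a\le(w\log n)^Cb$, where $C$ does not depend on $\delta'$.

A *marking* has parameters $(s,c,u)$, where $1\le s\le c$ are powers of two and $u>0$. It consists of a set $I\subseteq\{0,\dots,n-1\}$, an admissible search $\sigma$, and weights $\mu_i:X\to[0,1]$ for $i\in I$, subject to three conditions:

- **(M1)** $\sum_i\mu_i(y)\le1$ for every $y$, and $\sum_y\mu_i(y)\ge u$ for every $i\in I$.
- **(M2)** If $\mu_i(y)>0$, then $\|y-x_i\|\le s$, $f(y)\ge f(x_i)-c$ and $\Phi_\sigma(y)\ge f(x_i)-3s$.
- **(M3)** Either $s<c$ and $\sigma$ has budget at most $s$, or $s=c$ and $\sigma=\text{Eval}(\cdot,c)$. In the second case the marking is called *direct*.

**Lemma B.2.** *Consider a marking with $s\le\sqrt n$, $c\le n^2$, $|I|\ge n/(\log n)^{4J}$ and search depth less than $J$. Then there is a marking with parameters $(s',c',u')$, index set $I'$ and search depth at most one larger, such that*
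$$|I'|\ge|I|/(\log n)^4,\qquad s'\ge Ls,\qquad c'\le8\max\{c,n^{3/2}\},$$
*and one of the following holds.*

- **(A)** $u'/s'\gtrsim uc'^2/L^2$ *and* $uc'^2\lesssim L^{11}s^9$.
- **(B)** *The old marking is not direct, and $u'/s'\gtrsim u/s$. Moreover, either $c'=8c$, or $c'\lesssim Lc$ and the new marking is direct.*

*Proof.* **Step 1: discarding indices.** Put $\vartheta=|I|/n$ and $m=Ls$. Let $r$ be the least power of two with $r\ge16mw/\vartheta$, so that $r\lesssim m$.

Split the iterations into blocks $[a,a+m)$, where $m$ divides $a$. Call a block *short* if $f(x_{a+m})-f(x_a)\le r$. The total gain is at most $2N\le2wn$, so at most $|I|/8$ indices lie outside short blocks.

Partition $\mathbb R^d$ into the standard *small cubes* of side $r$. For $i\in I$, let $m_i$ count the indices $j\in I$ with $j\ge i$ for which $x_j$ lies in the small cube of $x_i$. Within one small cube, the numbers $m_i$ are distinct.

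By (3), the iterates of a short block lie in $B(x_a,r)$, so they meet at most $3^d$ small cubes. Hence at most $|I|/8$ indices of $I$ in short blocks have $m_i<\vartheta m/(8\cdot3^d)$.

Discard both exceptional sets, and also the first $10s$ indices of each block. For large $n$, at least $|I|/2$ indices remain, and each has $m_i\gtrsim m$.

**Step 2: a search that reaches $x_i$.** Fix a remaining index $i$. Let $A_i$ be the union of the supports of the $\mu_j$ over the $m_i$ indices $j$ just counted. Then $|A_i|\ge m_iu$ by (M1), and $A_i\subseteq B(x_i,4r)$. By (M2) and (3), every $y\in A_i$ satisfies

$$f(y)\ge f(x_i)-c,\qquad \Phi_\sigma(y)-\|y-x_i\|\ge f(x_i)-4s.\tag{4}$$

One of the shifted grids of side $16r$ has a cube $Q_i\supseteq B(x_i,4r)$. Its diameter is at most $64r$. Let $\bar c=\max\{c,64r\}$, and let $e$ be the budget of $\sigma$. Define $\operatorname{gap}(z)=\max\{f(x_i)-f(z),\bar c\}$ and

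$$W_i=\sum_{z\in X\cap Q_i}\Big(\frac{300}{\operatorname{gap}(z)^2}+3e\,\mathbf 1\{\operatorname{gap}(z)\le8\bar c\}\Big).$$

Obtain $q$ by rounding $\min\{1,4/(m_iu)\}$ up to a power of two, and $b$ by rounding $\max\{1,8qW_i\}$ up likewise. Let $\sigma'$ be the search with this grid, rate $q$, precision $\bar c$, budget $b$ and inner search $\sigma$. It is admissible, because $m_iu\le|X\cap Q_i|\le Cr^{11}\le n^7$ when $\delta'$ is small.

We claim that

$$\Phi_{\sigma'}(y_0)\ge f(x_i)-\|x_i-y_0\|-4s\qquad\text{for all }y_0\in X\cap Q_i.\tag{5}$$

Consider a fresh run without the outer budget. With probability at least $0.98$, it selects some $y\in A_i$. Suppose it does.

The selected point with the largest $f$ is never discarded. Hence every survivor of round $p$ has $f\ge f(y)-6p\ge f(x_i)-7p$. A point $z$ is therefore evaluated at precision $p$ only if $\operatorname{gap}(z)\le14p$, and it survives all rounds only if $\operatorname{gap}(z)\le8\bar c$. So the total price is at most the sum of the terms of $W_i$ over the selected points. That sum has mean $qW_i$, and exceeds $b$ with probability at most $1/8$.

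If $y$ is discarded in round $p$, then some call Eval$(z,p)$ has
$$(\text{answer})-p\ge f(y)+2p\ge f(x_i)+\|z-x_i\|.$$
If $y$ survives, then with probability at least $7/8$ one of the three inner runs has value at least $\Phi_\sigma(y)$. In both cases, by (4), some call satisfies
$$(\text{answer})-p-\|z-x_i\|\ge f(x_i)-4s.$$
The three failure probabilities sum to less than $1/2$, and (5) follows from the triangle inequality.

**Step 3: this search is expensive.** Let $a$ be the start of the block of $i$. Then $x_a\in Q_i$. If $b\le m$, iteration $a$ ran $\sigma'$, so typicality and (5) give
$$Y_a\ge f(x_i)-\|x_i-x_a\|-4s.$$
By (3), this forces $i-a\le4s+2$, which Step 1 excluded. Hence $b>m$. It follows that $b\le16qW_i$, and so $W_i\ge bm_iu/128$.

**Step 4: many points have high values.** For $c'\ge\bar c$, let $M_i=\{z\in X\cap Q_i:f(z)\ge f(x_i)-c'\}$. We choose $c'$ according to three cases.

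- Suppose the first terms contribute at least half of $W_i$. Splitting the gaps dyadically gives a power of two $c'\in[\bar c,\max\{\bar c,4N\}]$ with $|M_i|\gtrsim W_ic'^2$.
- Suppose the second terms dominate and the marking is direct. Take $c'=8\bar c=512r\lesssim Ls$. Since $e=s^{-2}$, we get $|M_i|\gtrsim W_ic'^2/L^2$.
- Suppose the second terms dominate and the marking is not direct. Take $c'=8\bar c$. Since $e\le s$, we get $|M_i|\gtrsim W_i/s$.

Label the first two cases (A) and the last (B). Then

$$|M_i|/m_i\gtrsim buc'^2/L^2\ \text{ in case (A)},\qquad |M_i|/m_i\gtrsim bu/s\ \text{ in case (B)}.\tag{6}$$

In case (A), combine (6) with $|M_i|\lesssim(Ls)^{11}$ and $b,m_i\gtrsim Ls$. This gives $uc'^2\lesssim L^{11}s^9$.

**Step 5: the new marking.** The grid, $q$, $b$, $c'$ and the label take $\mathcal O(\log^3n)$ joint values. Let $I'$ consist of the remaining indices with the most common value. For $i\in I'$, set

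$$\mu_i'=\frac{\mathbf 1_{M_i}}{16^d(1+\ln n)\,m_i}.$$

A point belongs to $M_i$ only if $x_i$ lies in the same cube of the common grid. That cube consists of $16^d$ small cubes, and in each of them $\sum1/m_i\le1+\ln n$. So (M1) holds with $u'\gtrsim\min_i|M_i|/m_i$.

Put $s'=\min\{c',8\max\{b,64r\}\}$. Use the search $\sigma'$ if $s'<c'$, and Eval$(\cdot,c')$ otherwise. Then (M3) holds, and $s'\ge64r\ge Ls$. Condition (M2) follows from (5) in the first case. In the second, it follows because the value of Eval$(y,c')$ is at least $f(y)-2c'$.

Since $s'\lesssim b$, inequality (6) gives the stated bounds on $u'/s'$. Finally, consider case (B). If $c\ge64r$, then $c'=8c$. Otherwise $c'=512r\lesssim Lc$ and $s'=c'$. ∎

### B.2. Lemmas for the Hard Instances

We return to the notation of Section 5. Since $\|y_n\|\le r_{n+1}/30$,

$$B(c_n,2r_n)\subseteq B(c_{n+1},r_{n+1}),\qquad \|c_n-c_0\|\le r_n/20.$$

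Consequently $\varphi_n\le\varphi_{n+1}$. Moreover, $\psi_n$ equals $1$ on $B(c_{n'},r_{n'})$ and vanishes outside $B(c_n,2r_n)$.

A level $n\ge1$ has positive weight only if $t\ge T_n$. Hence $U=0$ wherever $t\ge T_0$ and $\varrho>t$. Also $0\le U\le5N$, and $U$ vanishes outside $[-3N,3N]^{12}$.

**Lemma B.3.** *The function $U$ is $CN$-Lipschitz. For each $y=(t,x)\in[-P/2,P/2]^{12}\setminus Z$, there are a vector $v$ with $\|v\|\le2$ and a number $\alpha\in\{0,2\}$ such that*
$$\partial_vF_0(y)+\alpha\ge0.3,\qquad \partial_vU(y')\ge\alpha-C\|y'-y\|^{34}\ \text{ for almost every }y'.$$
*Here $F_0$ is the twelve-dimensional background.*

*Proof.* **Derivatives of caps.** The walk $y_n$ has speed at most $2^{-n-11}$. By (1), every cap in the construction therefore has $\|\dot c\|+2|\dot r|\le1/100$. Hence each cap $\phi$ satisfies $|\partial_t\phi|\le\|\nabla_x\phi\|/100$.

Every cap also has $\|c-c_0\|\le r/20$. So wherever $\nabla_x\phi\ne0$, the direction of $-\nabla_x\phi$ is within $1/10$ of $e(t,x):=(x-c_0(t))/\varrho(t,x)$. For any unit vector $e$ within $1/4$ of $e(t,x)$, it follows that

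$$\partial_{(0,-e)}\phi\ge\|\nabla_x\phi\|/2,\qquad \partial_{(\pm1,-e/10)}\phi\ge\|\nabla_x\phi\|/25.\tag{7}$$

**Derivatives of weights.** The sum $\sum a_n\psi_n$ is a nonnegative combination of caps. Differentiating its coefficients in $t$ gives $S_0'\varphi_0$ minus nonnegative *removal terms*. For an event $h$ of level $n\ge1$, these are $a_n(\varphi_n-\varphi_{n'})$ on $[h,h+1]$ and $2T_n(\varphi_{n-1}-\varphi_{n'})$ on $[h+1,h+2]$.

On $\{\varrho<r_0\}$, all caps equal $1$ and all removal terms vanish. On the *wall* $\{r_0<\varrho<2r_0\}$, only levels $n\le3$ have removal terms, and these total at most $18T_4$. On the wall, for $t\ge-r_0$, we also have

$$a_0\|\nabla_x\varphi_0\|/25=a_0/(25r_0)\ge18T_4+2.\tag{8}$$

All derivative terms of level $n\ge1$ have size at most $CT_{n+1}\le Cr_{n'}^{34}$, since $\lambda^4/0.535<34$. They vanish where $\varrho<r_{n'}/2$. Level $0$ and the derivative of the factor $[2-t/N]_0^1$ contribute at most $C$. Summing gives $\|\nabla U\|\le C(1+\varrho)^{34}$. For $t\le2N$, the weights total at most $5N$ and all active levels have $T_n\le2N$. This gives the Lipschitz bound.

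**Far points.** Call $y'$ *near* if $\|y'-y\|\le\max\{\varrho(y),r_0\}/20$. If $y'$ is not near, then $\|y'-y\|\ge1$ and $\varrho(y')\le22\|y'-y\|$, so the claim follows from the growth bound. It remains to prove $\partial_vU\ge\alpha$ at near points.

**Near points.** If $\varrho(y)\ge r_0/2$, put $e=e(y)$. It is within $1/4$ of $e(y')$ for all near $y'$, so (7) applies. If $\varrho(y)<r_0/2$, all near points have $\varrho<r_0$, and any unit vector $e$ will do. Note that $\|\nabla_xF_0\|\le\sqrt{11}<10/3$. There are five cases.

1. Suppose $t\le-1$. Take $v=(1,0)$ and $\alpha=0$, so that $\partial_vF_0=1$. At near points with $t'<T_0$, we have $\partial_tU=S_0'\varphi_0\ge0$. A near point with $t'\ge T_0$ requires $\varrho(y)\ge20t'$. Then $\varrho(y')>t'$, and $U$ vanishes there.
2. Suppose $-1<t<N-r_0$ and $\varrho(y)\le1.5r_0$. Take $v=(1,-e/10)$ and $\alpha=2$, so that $\partial_vF_0\ge-4/3$. Near points have $\varrho<2r_0$ and $-r_0\le t'\le N$. Where $\varrho<r_0$ we have $\partial_vU=2$. On the wall, (7) and (8) give $\partial_vU\ge2$.
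3. Suppose $|t|<1$ and $\varrho(y)>1.5r_0$. Take $v=(0,-e)$ and $\alpha=0$. Here $e=x/\|x\|$, so $\partial_vF_0\ge\|x\|_\infty/\|x\|>0.3$. By (7), $\partial_vU\ge0$.
4. Suppose $t\ge1$ and $\varrho(y)>1.5r_0$. Take $v=(-1,-e/10)$ and $\alpha=0$, so that $\partial_vF_0\ge2/3$. Near points have $\varrho>r_0$. The cap derivatives, the removal terms and the factor $[2-t/N]_0^1$ all contribute nonnegatively. The remaining term $-S_0'\varphi_0$ is nonzero only on the wall, where $t'\ge-r_0$ and (8) compensates for it.
5. Suppose $t>2N+r_0$ and $\varrho(y)\le1.5r_0$. Then $U=0$ at near points, and we take $v=(-1,0)$ and $\alpha=0$. ∎

**Lemma B.4.** *If $\ell$ is a large enough absolute constant, then $\operatorname{dist}(\nabla\bar F(z),\mathcal N_{\mathcal D}(z))\ge0.1$ for every $z\in\mathcal D$ that is not a target point.*

*Proof.* It suffices to find a feasible direction $v$ with $\|v\|\le2$ and $\partial_v\bar F(z)\ge0.2$. Since $F$ is Lipschitz and $\zeta$ has a density, $\nabla\bar F(z)=\mathbb E\nabla F(z+\zeta/\ell)$.

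The gradient $\nabla F_0$ is $1$-Lipschitz, so smoothing changes it by at most $C/\ell$. Copies of $U$ supported at distance at least $P/4$ from $z$ contribute at most $CN\Pr(\|\zeta\|\ge\ell P/4)\le C/\ell$ in total.

Let $d_0=12$. At a boundary point of $\mathcal D$, an inward coordinate direction therefore has derivative at least $1-C/\ell$. At an interior point, Lemma B.3 gives
$$\partial_v\bar F(z)\ge0.3-C/\ell-C\,\mathbb E\|\zeta\|^{34}/\ell^{34}.$$

Let $d_0=23$. By the first paragraph, we may ignore the other cells. If $|\tilde x_j|\ge1$ for some $j$, then the derivative of $F_0$ in that coordinate has absolute value $1$. That of the added term is everywhere at most $40N/P<0.01$.

Otherwise the cutoff in $\tilde x$ equals $1$ within distance $1$ of $z$, and it lies in $[0,1]$ everywhere. So the estimate of Lemma B.3 also holds for the product of the cutoff and $U$, with a larger $C$ and with distances taken in $\mathbb R^{23}$. The direction $\varsigma v$ then works as above. ∎

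Call an integer $i\in[1,N/2]$ *good* if $i\notin[h-\Delta_n,h+2\Delta_n]$ for every level $n$ and each of its events $h$. Level $n$ excludes at most $4\Delta_nN/T_n$ integers. These numbers sum to $N/8$, so at least $N/4$ integers are good. Let $\mathcal F_i$ be generated by the steps of all events before $i$.

**Lemma B.5.** *There are deterministic functions $w_i\ge0$ such that, for all $z$,*
$$\operatorname{Var}(F(z)\mid\mathcal F_i)\le w_i(z)\ \text{ for every good }i,\qquad \sum_{i\text{ good}}w_i(z)\le C.$$
*Moreover, for good $i$, any fixed $z$ is a target point with probability at most $0.01$ given $\mathcal F_i$.*

*Proof.* **Small-ball estimate.** Suppose $j\ge1$ steps of level $l$ are carried out entirely between times $i$ and $t$. Each coordinate of their sum has a log-concave density bounded by $C/(D_l\sqrt j)$.

The preimages of a point under folding form two arithmetic progressions with spacing $r_{l+1}/25$. Along such a progression, a unimodal density sums to at most twice its maximum plus $25/r_{l+1}$. Condition on all other steps. For $n\le l$ and every $x$, this gives

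$$\Pr(\|x-c_n(t)\|\le2r_n\mid\mathcal F_i)\le Cr_n^{11}\big(D_l^{-11}j^{-11/2}+r_{l+1}^{-11}\big),\tag{9}$$

where $C$ does not depend on $A$. Taking $n=l=0$ and $A$ large proves the claim about target points.

**One level.** The random part of $F(z)$ is a deterministic multiple, of absolute value at most $1$, of $\sum_na_n\psi_n(t,x)$. Fix $(t,x)$ and $n$. For good $i$, let $b_n$ be the first event of level $n$ after $i$. Then

$$i+\Delta_n<b_n\le i+2T_n,\qquad b_n+2\Delta_n<b_{n+1}.$$

If $t>b_n+\Delta_n$, at least $\max\{1,(t-i)/(4T_n)\}$ steps of level $n$ lie between $i$ and $t$. We bound $\operatorname{Var}(a_n\psi_n\mid\mathcal F_i)$ in four ranges, and sum each bound over $i$.

*Range $t\le b_n$.* Here $\psi_n(t,x)$ is $\mathcal F_i$-measurable, so the variance is zero.

*Range $b_n<t\le b_n+\Delta_n$.* At most $3T_n$ indices $i$ fall in this range, so for $n\le2$ the sum is at most $C$. For $n\ge3$, the only part of $\psi_n$ that is not $\mathcal F_i$-measurable is a multiple of $\varphi_{n'}$. By (1), level $n-1$ has made at least $(r_n/D_{n-1})^2$ steps since time $i$. Thus (9) bounds the sum by

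$$CT_nT_{n+1}^2(r_{n-3}/r_n)^{11}\le CT_n^{5.1-5.885(1-\lambda^{-3})}\le CT_n^{-0.1}.$$

*Range $b_n+\Delta_n<t\le i+3T_{n+1}$.* Since $\psi_n$ vanishes outside $B(c_n,2r_n)$, we can use (9) with $l=n$. The sum is at most

$$CT_{n+1}^2r_n^{11}\big(T_nD_n^{-11}+T_{n+1}r_{n+1}^{-11}\big)\le C\big(2^{22n}T_n^{-0.015}+T_n^{-0.029}\big).$$

*Range $3T_l<t-i\le3T_{l+1}$ for some $l>n$.* Using (9) at level $l$, the sum is at most

$$C\sum_{l>n}T_{l+1}T_{n+1}^2r_n^{11}D_l^{-11}\le C\sum_{l>n}2^{22l}T_l^{-3}\le CT_n^{-1}.$$

**All levels.** We have obtained deterministic bounds $w_{n,i}$ with $\sum_iw_{n,i}\le CT_n^{-0.01}$. By the Cauchy–Schwarz inequality, we may take $w_i=\sum_n2^{n+1}w_{n,i}$. Its sum over $i$ is bounded because $T_n$ grows doubly exponentially. ∎

**Lemma B.6.** *Suppose an algorithm adaptively queries points $z$ and receives fresh Bernoulli answers with mean $p_F(z)$. Suppose it outputs a target point with probability at least $2/3$, including the randomness of $F$. Then its number $Q$ of queries satisfies $\mathbb EQ\ge N^3/C$.*

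*Proof.* Let $\Sigma_i$ be the sum of $w_i(z)$ over all queries. By Lemma B.5, $\sum_i\Sigma_i\le CQ$. Suppose $\mathbb EQ$ is a small enough multiple of $N^3$. Since at least $N/4$ integers are good, some good $i$ has $\mathbb E\Sigma_i\le N^2/500$.

Modify the algorithm so that it gives up just before $\Sigma_i$ would exceed $N^2/50$. By Markov's inequality, this lowers its success probability by at most $0.1$.

Let $\mathbb P$ be the joint law of the random steps and the modified transcript. Let $\mathbb P_i$ be the same law when the answers are generated from $F_i=\mathbb E[F\mid\mathcal F_i]$ instead of $F$. Under $\mathbb P_i$, the transcript is conditionally independent of the steps given $\mathcal F_i$. So under $\mathbb P_i$, the output is a target point with probability at most $0.01$.

Both Bernoulli means lie in $[1/4,3/4]$. Hence the divergence between the two answers to a query $z$ is at most $(F(z)-F_i(z))^2/N^2$. The chain rule and the same conditional independence give

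$$\operatorname{KL}(\mathbb P_i\,\|\,\mathbb P)\le\mathbb E_{\mathbb P_i}[\Sigma_i]/N^2\le1/50.$$

By Pinsker's inequality, the total variation distance is at most $0.1$. The original algorithm therefore succeeds with probability at most $0.21$, a contradiction. ∎

## C. Proof of the Main Theoretical Results

**Proof of Proposition 4.4.** We compute in the original units, where $\|\theta'-\theta\|\le(7G\sqrt\Lambda)^{-1}$. A change of measure gives $\mathbb E\hat V_\tau(\theta')=V(\theta')$. The first two derivatives are locally bounded uniformly in $\tau$, so we may differentiate under the expectation.

The logarithm of each factor of $\omega_h$ has absolute value at most $(7\sqrt\Lambda)^{-1}$. By Jensen's inequality, its conditional mean is nonpositive. Hoeffding's lemma thus gives $\mathbb E\omega_h^{23}\le e^{6(h+1)/\Lambda}$.

Write $\mathbb E'$ for expectation under $p(\cdot\mid\theta')$. For a function $\phi\ge0$ of the first $h+1$ steps, the Cauchy–Schwarz inequality gives

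$$\big(\mathbb E(\omega_h\phi)^{12}\big)^{1/12}\le e^{(h+1)/(4\Lambda)}\big(\mathbb E'\phi^{24}\big)^{1/24}.$$

Let $Z_h=\sum_{j\le h}\nabla\log\pi_{\theta'}(a_j\mid s_j)$. Then $\nabla\omega_h=\omega_hZ_h$ and $\|\nabla^2\omega_h\|\le\omega_h(\|Z_h\|^2+(h+1)G^2)$.

Under $\mathbb E'$, the sequence $Z_h$ is a martingale with increments bounded by $G$. Burkholder's inequality in Hilbert space gives $(\mathbb E'\|Z_h\|^{48})^{1/48}\le CG\sqrt{h+1}$.

Finally, $\gamma^h\le e^{1-h/(2\Lambda)}$ for $h<H$. Hence the $L^{12}$ norm of $\nabla^j\hat V_\tau(\theta')$ is at most

$$CRG^j\sum_{h\ge0}e^{-h/(4\Lambda)}(h+1)^{j/2}\le CR\Lambda(G\sqrt\Lambda)^j.$$

In normalized units this is the claim. ∎

**Proof of Theorem 4.5.** Use normalized units and let $e_t=v_t-\nabla V(\theta_t)$. By Proposition 4.4, $\|\nabla^2V\|\le C$. Each sampled gradient difference is unbiased and has second moment at most $C/k^2$. Thus

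$$\mathbb E\|e_{t+1}\|^2\le(1-1/k)\,\mathbb E\|e_t\|^2+C/k^3.$$

Since $\mathbb E\|e_0\|^2\le C/k^2$, we get $\mathbb E\|e_t\|\le C/k$ for all $t$.

Let $u_t=\theta_{t+1}-\theta_t$. The optimality condition for $\theta_{t+1}$ is $v_t=\nu+au_t$, where $\nu\in\mathcal N_\Theta(\theta_{t+1})$, $a\ge0$, and $a=0$ unless $\|u_t\|=1/k$. Since $\langle\nu,u_t\rangle\ge0$, we have $\|v_t-\nu\|\le k\langle v_t,u_t\rangle$. By smoothness,

$$\operatorname{res}(\theta_{t+1})\le k\big(V(\theta_{t+1})-V(\theta_t)\big)+2\|e_t\|+C/k.$$

Averaging over the $k^2$ iterations shows that the expected residual of the output is at most $C/k$. Take $k$ to be a large enough multiple of $K$ and apply Markov's inequality. The expected number of trajectories is at most $3k^3$. ∎

**Proof of Theorem 4.6.** Use the construction of Section 5 with $\Theta=\frac{\ell}{g\sqrt k}\mathcal D$. Take $d_0=12$ for the first claim and $d_0=23$ for the second. If $d>d_0$, add unconstrained parameters that the policy ignores.

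Suppose $g\sqrt k\,\theta/\ell$ is not a target point. By (2), Lemma B.4 and $k\ge\Lambda/4$,

$$\operatorname{res}(\theta)\ge\frac{R\,\Gamma g\sqrt k}{480P\ell}\ge\frac{RG\Lambda^{3/2}}{C_1N}$$

for an absolute constant $C_1$. Choose $N=\lfloor K/(2C_1)\rfloor$. Then every $\epsilon$-stationary output gives a target point.

Whatever actions the learner plays, an episode depends on $F$ only through one Bernoulli variable with mean $p_F(z)$, at a point $z$ determined by those actions. By Lemma B.6, the expected number of episodes, averaged over $F$, is at least $N^3/C$. Some realization of $F$ attains this bound. ∎

**Proof of Theorem 4.7.** **Cost.** We have $\sum_{i<n}m(i)\le n(1+\log_2n)$, and there are polylogarithmically many admissible searches. So the total price is $n(\log n)^{\mathcal O(1)}$, and ZOOM uses

$$N^2n(\log n)^{\mathcal O(1)}\le CK^{3-\delta}$$

trajectories, with $\delta=\delta'/3$. At most $N^4$ calls of Eval use samples. Hence the real and clipped runs agree with probability at least $1-1/N$.

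**The output is stationary.** Suppose Local$(x)$ halts. Then $f\le f(x)+8$ on $X\cap B(x,3)$. Since $X$ is a $1$-net of $\Theta$, it follows that $V\le(f(x)+8)/N$ on $\Theta\cap B(x,2)$.

By Lemma B.1, with probability at least $0.99$ the errors of $\hat V$ and $\nabla\hat V$ are at most $1/N$ on $B(x,2)$. On this event, $\hat V\le\hat V(\theta^0)+10/N$ on $\Theta\cap B(\theta^0,1)$. The output $\theta^1$ therefore satisfies $\|\theta^1-\theta^0\|^2\le10/11$, so the ball constraint is inactive. Thus

$$\nabla\hat V(\theta^1)-\tfrac{22}N(\theta^1-\theta^0)\in\mathcal N_\Theta(\theta^1),$$

and $\operatorname{res}(\theta^1)\le23/N\le1/(21K)$.

**Every typical run halts in Local.** Suppose not. By (3), the iterates are distinct. So the weights $\mu_i=\mathbf 1_{\{x_i\}}$ for $0\le i<n$ form a direct marking with $s=c=L^{140}$ and $u=1$.

Apply Lemma B.2 repeatedly until $s>\sqrt n$. Each application multiplies $s$ by at least $L$, so there are fewer than $J$ applications. The other hypotheses of the lemma therefore persist for large $n$.

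The first application is of type (A), because the initial marking is direct. Let $(s_j,u_j)$ be the parameters just before the $j$-th application of type (A), and let $c_j$ be the value of $c$ just after it. If there are $j^*$ applications of type (A), let $(s_{j^*+1},u_{j^*+1})$ be the final parameters.

Applications of type (B) preserve $u/s$ up to $\gtrsim$. In a sequence of them, each multiplies $c$ by $8$, except possibly the last, which multiplies it by a factor $\lesssim L$. Therefore

$$s_{j+1}\lesssim Lc_j,\qquad u_{j+1}/s_{j+1}\gtrsim u_jc_j^2/L^2,\qquad u_jc_j^2\lesssim L^{11}s_j^9.$$

The hidden factors have the form $(w\log n)^C$, with $C$ independent of $\delta'$. Eliminate $c_j$, and fix $\delta'$ so small that the resulting factors are at most $L$ for large $n$. This gives

$$u_js_{j+1}^2\le L^{14}s_j^9,\qquad u_{j+1}\ge u_js_{j+1}^3/L^5.$$

Put $\kappa_j=\log u_j/\log s_j$ and $\lambda_j=\log s_{j+1}/\log s_j\ge1$. Since $s_j\ge L^{140}$,

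$$\kappa_j+2\lambda_j\le9.1,\qquad \kappa_{j+1}\ge2.9+\kappa_j/\lambda_j,\qquad \kappa_1=0.$$

In particular, $0\le\kappa_j\le7.1$ and $\lambda_j<5$ for $j\le j^*$. With $y=9.1-\kappa_j$, we have $\lambda_j\le y/2$, and so

$$\kappa_{j+1}-\kappa_j\ge y+\frac{18.2}{y}-8.2\ge2\sqrt{18.2}-8.2>0.3.$$

Hence $j^*\le24$. The final value of $s$ is then at most $L^{140\cdot5^{24}}\le Cn^{0.14}<\sqrt n$, a contradiction.

The total failure probability is at most $1/N+1/n+0.01<1/3$. ∎

**Proof of Corollary 4.8.** For $d\ge12$, Theorems 4.5 and 4.6 give matching bounds of order $K^3$. For $d\le11$, Theorem 4.7 gives a bound of order $K^{3-\delta}=o(K^3)$. ∎
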